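\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand\RR{\mathbb{R}}
\newcommand\Sgn{\operatorname{Sgn}}
\newcommand\lo{\underline{\rho}}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{The Breakdown Point of Sign Primal-Dual Gradient Dynamics\\ under Untruthful Binary Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how many lying buyers a market coordinated by sign primal-dual gradient dynamics (Sign PDGD) can tolerate. In Sign PDGD each buyer answers only ``more'' or ``less,'' so a liar moves its demand no faster than a truthful buyer. Nevertheless, two liars can destabilize arbitrarily large markets that start at their optimum.
For one resource and quadratic costs whose curvatures differ by a factor of at most $\kappa$, we show that the largest fraction of liars that is always tolerated is exactly $1/(2+2\ln\frac{1+\kappa}{2})$.
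For each individual market, we determine the tolerable number of liars, or equivalently the tolerable rate of supply variation, within a factor of two. The guarantees remain valid when buyers leave the sliding surface. Under an equality constraint, any rate above the tolerable one admits a bounded disturbance that makes the price and the excess demand unbounded.
\end{abstract}

\section{Introduction}

Prices allow a supplier to divide a scarce resource among buyers whose preferences it does not know. The standard model of this process is primal-dual gradient dynamics (PDGD), in which demands follow marginal utilities and the price integrates the excess demand \cite{Feijer}.

Miyaoka, Urata, and Inoue \cite{MUI} recently proposed Sign PDGD for human buyers. Each buyer reports one bit, and its amount moves at a fixed speed in the reported direction. They prove convergence by a sliding mode argument, assuming that the price always moves slowly enough for every buyer to follow it. A different single-bit scheme, based on exchanges between neighbors, is studied in \cite{DP}.

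However, a bit need not be truthful. Dishonest participants have been considered in several neighboring settings. In distributed learning, sign gradient descent with majority vote tolerates a faulty minority \cite{Bernstein}, and the robustness coefficient of the vote is computed in \cite{Paz}. In resource allocation, the work \cite{Turan} adds robust mean estimation to a primal-dual method and thereby handles any fraction of compromised channels below one half. Conventional PDGD is input-to-state stable for strongly convex costs and linear equality constraints \cite{Cherukuri}. Since the sign caps the influence of each buyer, one might expect a truthful majority to protect Sign PDGD.

In this paper, we show that a truthful majority is not enough, and we find the correct fraction. If the curvatures of the truthful buyers' costs differ by a factor of at most $\kappa$, the breakdown point, to borrow the term of robust statistics, is
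\begin{align}\label{E:alpha}
\alpha(\kappa)=\frac{1}{2+2\ln\frac{1+\kappa}{2}} .
\end{align}
In large markets, the price velocity assumption of \cite{MUI} can be guaranteed only up to the fraction $1/(1+\kappa)$. For $\kappa=100$, these values are about $10\%$ and $1\%$.

The reason for the breakdown is that a truthful buyer who has fallen behind the price repeats the same answer for a long time. Liars can store such answers and use them later as their own. To show that our attack is optimal, we prove a bound on the price velocity that holds off the sliding surface.

Regarding the analysis, three earlier ideas are related. Our estimate for an individual market has the form of Daniels' formula for the strength of a fiber bundle \cite{Daniels}. Our velocity bound is in the spirit of those of Loud \cite{Loud} and Fitouri and Haraux \cite{FH} for forced oscillators, but our restoring force has memory. The last stage of our attack is a resonance, a phenomenon known for the double integrator with saturated feedback \cite{Wen}. To our knowledge, the disturbance rate needed to destabilize Sign PDGD from rest has not been studied.

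\section{Sign PDGD with Untruthful Buyers}
In this section, we add a disturbance to the single-resource problem of \cite{MUI} and define the tolerance of a market.

\subsection{Problem Setting}
A stock $V$ is shared among $N\ge1$ truthful buyers. Buyer $i$ holds $x_i\in\RR$ and has the cost $\frac12F_i(x_i-\bar x_i)^2$, where $F_i>0$. The excess demand is
\begin{align}
r=\textstyle\sum_i x_i+w-V,
\end{align}
where $w$ is a Lipschitz disturbance with $w(0)=0$. The price $p$ obeys
\begin{align}\label{E:price}
\dot p=v,\qquad v=r\quad\text{or}\quad v=[r]_p^+ ,
\end{align}
for the constraint $r=0$ or $r\le0$, respectively. Here $[r]_p^+$ equals $r$ if $p>0$ or $r>0$, and $0$ otherwise. For the inequality constraint, we assume that the optimal price is positive. Unless stated otherwise, our results cover both cases.

The market always starts at the optimum for $w=0$. Let $\Gamma(\rho)$ be the supremum of $r(t)$ over all $t\ge0$ and all $w$ with $|\dot w|\le\rho$. The \textit{tolerance} is
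\begin{align}
\rho^\ast:=\sup\{\rho\ge0:\Gamma(\rho)<\infty\}.
\end{align}

\subsection{Conventional PDGD}
Let $s_i:=F_i(x_i-\bar x_i)+p$. Conventional PDGD uses $\dot x_i=-\eta_is_i$ with gains $\eta_i>0$. For the equality constraint, $(\dot x,r)$ then solves a stable linear system driven by $\dot w$. Hence $\rho^\ast=\infty$.

\subsection{Sign PDGD: Truthful Buyers and Liars}
Sign PDGD consists of \eqref{E:price} and
\begin{align}\label{E:sign}
\dot x_i=-\eta_i\sigma_i,\qquad \sigma_i\in\Sgn(s_i),
\end{align}
where $\Sgn$ is the sign with $\Sgn(0)=[-1,1]$. The model of \cite{MUI} has a common gain $\eta_i=\eta$. Differential relations are understood almost everywhere.

Solutions exist, are unique, and depend continuously on $w$ in the uniform norm on bounded intervals. Indeed, for a given price path, \eqref{E:sign} is a maximal monotone inclusion for $s_i$ and has a unique solution. Two price paths give $F_i|x_i-\tilde x_i|\le\sup|p-\tilde p|$, since the left side cannot increase while it exceeds the right side. The price is $p(0)+\int r$ or its reflection at zero, and reflection is Lipschitz in the uniform norm. Thus Picard iteration and Gronwall's inequality apply.

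\begin{remark}\label{R:liars}
The disturbance may be a variation of the supply. It may also be the change in the total amount of $m$ further buyers with gain $\eta$ who send arbitrary bits; we call them \textit{liars}. They produce $|\dot w|\le m\eta$, and by voting together they produce any sawtooth with slopes $\pm m\eta$. On a bounded interval, every $m\eta$-Lipschitz function is a uniform limit of such sawtooth functions with the same end values. Hence the supremum of the excess demand that $m$ liars can cause is $\Gamma(m\eta)$.
\end{remark}

\section{Theoretical Analysis}
In this section, we first bound the price velocity under every sufficiently slow disturbance. We then construct attacks, and show that the two sides meet at \eqref{E:alpha}.

\subsection{Setting and Notation}
Let $\theta_i:=\eta_iF_i$, $u:=\dot w$, and $\phi:=\sum_i\eta_i\sigma_i$. We call $\phi$ the \textit{load}. Then $s(0)=0$, $r(0)=0$, and
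\begin{align}\label{E:sys}
\dot s_i=v-\theta_i\sigma_i,\qquad \dot r=u-\phi .
\end{align}
We use two elementary facts.

(F1) Almost everywhere on $\{s_i=0\}$, we have $\sigma_i=v/\theta_i$. A buyer with $s_i=0$ stays there while $|v|\le\theta_i$.

(F2) The set $\{t:v(t)\ne0\}$ is open, $v=r$ on it, and $v=r=0$ at the left endpoint of each of its components. For the last claim, note that otherwise $p=0$ and $r<0$ at that endpoint, and $p$ would become negative.

Buyers with equal $\theta_i$ have equal $s_i$ and $\sigma_i$, so we merge them by adding their gains. We may thus assume $\theta_1<\dots<\theta_N$. Let $\Lambda:=\sum_i\eta_i$ and $H_k:=\sum_{i\ge k}\eta_i/\theta_i$, with $H_{N+1}=0$, and define
\begin{align}
\lo:=\max_k\frac{\theta_1+\theta_k}{2}H_k,\qquad \Delta:=\max_k\theta_kH_k .
\end{align}
The step function $\mathcal H(c):=\sum_{\theta_i\ge c}\eta_i/\theta_i$ satisfies
\begin{align}\label{E:tail}
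\mathcal H(c)\le\frac{2\lo}{\theta_1+c}\qquad(c>-\theta_1).
\end{align}

\begin{remark}\label{R:sliding}
While $s=0$ and $v\neq0$, we have $\dot v=u-H_1v$. Hence the assumption $\sup|v|<\theta_1$ of \cite{MUI} fails for the input $u\equiv\rho$ once $\rho\ge\theta_1H_1$. For a common gain and curvature ratio $\kappa$, a market of $N$ buyers can have $\theta_1H_1=\eta(1+(N-1)/\kappa)$. This gives the fraction $1/(1+\kappa)$ quoted above.
\end{remark}

\subsection{Bound on the Price Velocity}
The danger is a rebound. A rising price may carry many buyers across the sliding surface by inertia, and these buyers may then drive it down faster than it rose. The first lemma relates the two halves of a rebound, and the second compares their speeds.

\begin{lemma}[Memory]\label{L:memory}
Let $t<t'$, and suppose that $\int_\tau^{t'}(v-\theta_1)\le0$ for all $\tau\in[t,t']$. If $s_i(t')>0$, then $s_i(t)>0$.
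\end{lemma}
\begin{proof}
Otherwise $s_i$ has a last zero $\tau\in[t,t')$, and $s_i(t')=\int_\tau^{t'}(v-\theta_i)\le0$.
\end{proof}

\begin{lemma}[Speed Profiles]\label{L:profile}
Let $Y>0$, let $A\ge0$ be bounded and nondecreasing on $(0,Y)$, and put $K:=Y+2\int_0^YA$.

(a) If a continuous $\xi:[0,Y)\to(0,1]$ satisfies $\xi(h)\ge Y-h$ and $\xi(h)^2\ge2\int_h^Y(A+\xi)$ for all $h$, then $K\le\xi(0)$.

(b) If $K<1$ and a continuous $\zeta:[0,Y]\to(0,1]$ satisfies $\zeta(h)^2\ge1-2\int_0^h(A-\ln\zeta)$ for all $h$, then $\zeta(Y)^2\ge1-K$.
\end{lemma}
\begin{proof}
Put $\bar A=\int_0^YA$. Monotonicity gives $\int_0^hA\le\bar Ah/Y$.

(a) Let $c=\inf_h\xi(h)/(1-h/Y)$, so that $Y\le c\le\xi(0)\le1$. The hypothesis gives
\begin{align*}
\xi(h)^2&\ge2\bar A(1-h/Y)+cY(1-h/Y)^2\\
&\ge cK(1-h/Y)^2 .
\end{align*}
Hence $c^2\ge cK$, and $K\le c\le\xi(0)$.

(b) We have $\zeta(h)^2\ge1-Kh/Y$ whenever the mean of $-\ln\zeta^2$ over $[0,h]$ is at most $1$. This is the case for small $h$, since $\zeta(0)=1$. It is also the case if $\zeta(h')^2\ge1-h'/Y$ for all $h'\le h$, since $-\ln(1-h'/Y)$ is increasing and has mean $1$ over $[0,Y]$. As $K<1$, there can be no first $h\in(0,Y]$ with $\zeta(h)^2=1-h/Y$. Thus the bound holds up to $h=Y$.
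\end{proof}

\begin{lemma}[Price Velocity Bound]\label{L:safe}
Let $k$ attain the maximum in $\lo$. If $|u|\le\lo$, then $|\dot p|\le\theta_k$ and $r\le\theta_k$ on $[0,\infty)$.
\end{lemma}
\begin{proof}
Write $R=\theta_k$, $H=H_k$, and $\rho=\lo=(\theta_1+R)H/2$. By continuous dependence, we may assume $|u|\le(1-2\delta)\rho$ with $\delta>0$. Since $r\le v$, it suffices to prove $|v|<R$.

Suppose this fails. By (F2) and the continuity of $r$, there is a first time $t_2$ with $|v(t_2)|=R$. The argument below uses only \eqref{E:sys}, (F1), and (F2), which are invariant under a change of all signs. We may therefore assume $v(t_2)=-R$.

\textit{Step 1: Differential inequalities.}
On $[0,t_2]$, we have $s_i=0$ for $i\ge k$. Let $\beta$ be the sum over $i<k$ of $+\eta_i$ if $s_i>0$ and $-\eta_i$ if $s_i\le0$. Define
\begin{align*}
a=\frac{\beta+H\theta_1-\rho}{2\rho},\quad z=\frac{v-\theta_1}{R+\theta_1},\quad \varepsilon=\frac{\theta_1}{R+\theta_1}.
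\end{align*}
Then $a$ takes finitely many values, $a(0)\le0$, $-1\le z\le1-2\varepsilon$, and $\beta+Hv=\rho+2\rho(a+z)$. By (F1),
\begin{align*}
0\le\phi-\beta-Hv&\le\sum_{i<k}\eta_i\max\{0,1+v/\theta_i\}\\
&=\int_{-v}^R(\mathcal H(c)-H)\,dc .
\end{align*}
If $z<0$, then \eqref{E:tail} bounds the integral by $-2\rho(\ln|z|+1+z)$. Where $v\ne0$, we have $\dot z=H(u-\phi)/(2\rho)$, and therefore
\begin{align}
\dot z&\le-H(a+z),\label{E:up}\\
\dot z&\ge-H(a-\ln|z|-\delta)\quad\text{if }z<0.\label{E:down}
\end{align}
Define the height $y(t)=H\int_{t_2}^tz$. Lemma~\ref{L:memory} gives
\begin{align}\label{E:mem}
y\ge y(t')\text{ on }[t,t']\quad\Longrightarrow\quad a(t)\ge a(t').
\end{align}

\textit{Step 2: The descent.}
Let $t_1$ be the left endpoint of the component of $\{v\ne0\}$ that contains $t_2$. On $[t_1,t_2]$, $z$ is continuous and negative, and $y$ decreases from some $Y>0$ to $0$. Let $\zeta(h)$ and $A(h)$ be the values of $|z|$ and $a$ at height $h$ in this interval. Then $\zeta(0)=1$ and $\zeta(Y)=\varepsilon$, and $A$ is nondecreasing by \eqref{E:mem}.

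Put $a_0=A(0+)$. If $a_0\le0$, then \eqref{E:down} gives $\dot z>0$ just before $t_2$, which contradicts $z\ge z(t_2)$. Hence $a_0>0$. Multiplying \eqref{E:down} by $2|z|$ and integrating up to $t_2$ gives
\begin{align}\label{E:zeta}
\zeta(h)^2\ge1-2\int_0^h(A-\ln\zeta).
\end{align}

\textit{Step 3: The ascent.}
If $y>0$ on $[t,t_1]$, then \eqref{E:mem} with $t'$ close to $t_2$ gives $a(t)\ge a_0$. Since $a(0)\le0$, the height has a last zero $t_0<t_1$, and $a\ge a_0$ on $(t_0,t_1]$.

Suppose $z(t)\ge0$ at some $t\in(t_0,t_1)$. By \eqref{E:up}, $(z(\tau)+a_0)e^{H\tau}$ is nonincreasing on each subinterval of $(t_0,t_1)$ on which $v\neq0$. Going backward from $t$, the value of $z$ thus stays positive, and by (F2) no left endpoint of a component is met in $[t_0,t)$. Hence $z>0$ on $[t_0,t)$.

Consequently, on $[t_0,t_2]$ the height first increases strictly to a value of at least $Y$, and is nonincreasing afterwards. For $h<Y$, let $\xi(h)$ be the value of $z$ at height $h$ in the ascent. At that time $a\ge A(h)$, by \eqref{E:mem}. From \eqref{E:up} we get $\dot z\le-\dot y$ and $z\dot z\le-(A(y)+z)\dot y$ there. Integrating these two inequalities gives the hypotheses of Lemma~\ref{L:profile}(a). Therefore $K\le\xi(0)\le1-2\varepsilon$.

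Now \eqref{E:zeta} and Lemma~\ref{L:profile}(b) give $\varepsilon^2\ge1-K\ge2\varepsilon$, which is impossible for $0<\varepsilon\le\frac12$.
\end{proof}

\subsection{Construction of Attacks}
We design the price velocity first and recover the disturbance from it. A \textit{plan} is a Lipschitz function $v:[0,T]\to\RR$ with $v(0)=v(T)=0$. It determines $s$ and $\phi$ through the first equation of \eqref{E:sys} with $s(0)=0$. Replacing $v(t)$ by $v(t/\tau)$ replaces $s(t)$ by $\tau s(t/\tau)$ and $\phi(t)$ by $\phi(t/\tau)$.

\begin{lemma}[Realization]\label{L:real}
If a plan has $\|\phi\|_\infty<\rho$, then $\Gamma(\rho)\ge\max|v|$.
\end{lemma}
\begin{proof}
By symmetry, assume $\max v=\max|v|$. Precede the plan by a low and long positive trapezoid. This keeps $s=0$ and $|\phi|<\rho$, and makes $\int_0^tv\ge0$ throughout, so the projection in \eqref{E:price} is inactive. The input $u(t)=\phi(t/\tau)+\dot v(t/\tau)/\tau$ then produces $r(t)=v(t/\tau)$, and $|u|\le\rho$ for large $\tau$.
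\end{proof}

Fix speeds $\vartheta_j\in(\theta_j,\theta_{j+1})$, where $\theta_{N+1}=\infty$. The next lemma moves any group of buyers to any state with a controlled load.

\begin{lemma}[Steering]\label{L:steer}
Let $Q\subset\{1,\dots,N\}$ and $q_j:=\sum_{i\in Q,\,i<j}\eta_i$. For every $s^\circ\in\RR^Q$, some plan steers $(s_i)_{i\in Q}$ from $0$ to $s^\circ$ with the following property. At almost every time, there are $j\le l$ in $Q$ and a sign $e$ such that $0\le ev\le\vartheta_j$, $s_i=0$ for all $i\in Q$ with $i>l$, and
\begin{align}\label{E:steer}
-q_l-\eta_l\le e\!\!\sum_{i\in Q,\,i\le l}\!\!\eta_i\sigma_i\le q_l+\eta_l-2q_j .
\end{align}
If $k=\max Q$ and $s_k^\circ\ne0$, then $\max|v|=\vartheta_k$. If moreover $Q=\{k\}$, then $e$ is the sign of $s_k^\circ$.
\end{lemma}
\begin{proof}
We use induction on $|Q|$, starting with the empty plan. Let $l=\max Q$. The plans for $Q\setminus\{l\}$ have $|v|<\theta_l$, so they reach every target with $s_l^\circ=0$. By symmetry, it remains to treat $s_l^\circ>0$. We construct a final phase with $e=+1$ backward in time, from $s^\circ$ to some state with $s_l=0$.

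In backward time, $s_i'=\theta_i\sigma_i-v$, and we will have $v\ge0$. For $i\in Q\setminus\{l\}$, choose $\sigma_i=1$ while $s_i>0$, and $\sigma_i=-1$ once $s_i\le0$. In the latter case, $s_i$ is negative from then on.

Raise $v$ piecewise linearly from $0$ to $\theta_l$. On the way, pause at $\vartheta_j$ for each $j\in Q\setminus\{l\}$ until $s_j<0$. Each pause is finite because $\vartheta_j>\theta_j$. So far, $s_l$ has not decreased. Next, let $v-\theta_l$ trace a triangle of height $\vartheta_l-\theta_l$ whose area is the current value of $s_l$. This brings $s_l$ to $0$. Finally, lower $v$ to $0$, with $s_l=0$ and $\sigma_l=v/\theta_l$.

At each time, let $j$ be the least member of $Q$ with $v\le\vartheta_j$. All members of $Q$ below $j$ have $\sigma_i=-1$, which gives \eqref{E:steer}. Reversing time gives a forward solution, which is the unique one. Its initial state has $s_l=0$ and is reached by the induction hypothesis.
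\end{proof}

The attack pushes the buyers off the sliding surface one by one and parks them on opposite sides, so that their answers cancel. A set $P$ of truthful buyers, the \textit{pool}, is never parked and is reused at every stage to help the liars.

\begin{lemma}[Cascade]\label{L:cascade}
(a) Let $d_1=0$ and $d_{k+1}=|\eta_k-d_k|$. Then $\rho^\ast\le\max_k(\theta_kH_k-d_k)$.

(b) Let $P\subset\{1,\dots,N\}$ and $\ell_j:=\sum_{i\in P,\,i<j}\eta_i$. Then
\begin{align}\label{E:pool}
\rho^\ast\le2\max_i\eta_i+\max_{j\le l}\,(\ell_l-2\ell_j+\theta_jH_{l+1}).
\end{align}
\end{lemma}
\begin{proof}
We may assume $N\notin P$. The plan has one stage for each $k\notin P$, in increasing order. At the start of stage $k$, the \textit{parked} buyers $i<k$, $i\notin P$, have $s_i\ne0$, and all others have $s_i=0$. Let $b$ be the contribution of the parked buyers to the load.

Apply Lemma~\ref{L:steer} to $Q=\{i\in P:i<k\}\cup\{k\}$. The target is $s_i^\circ=0$ for $i<k$ and $s_k^\circ=\pm1$, with $bs_k^\circ\le0$. Compress this stage in time until no parked buyer can reach zero during it. Buyers above $k$ stay at zero. At the end, buyer $k$ is parked and the pool is back at zero. The value $|b|$ has become $|\eta_k-|b||$, so $|b|\le\max_i\eta_i$ in every stage.

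During the stage, the buyers above $l$ that are not parked contribute between $0$ and $\vartheta_jH_{l+1}$ to $e\phi$. Thus \eqref{E:steer} gives
\begin{align*}
-\ell_l-\eta_l\le e(\phi-b)\le\ell_l+\eta_l-2\ell_j+\vartheta_jH_{l+1}.
\end{align*}
These bounds do not depend on $\vartheta_N$, because $H_{N+1}=0$, while the last stage reaches $|v|=\vartheta_N$. Let $\vartheta_j\downarrow\theta_j$ for $j<N$ and $\vartheta_N\to\infty$. The last maximum in \eqref{E:pool} is at least $\ell_l$, as $j=1$ shows, so Lemma~\ref{L:real} gives (b).

For (a), take $P=\emptyset$. Then $j=l=k$, $eb=-d_k$, and $e\sigma_k\ge0$, so
\begin{align*}
-d_k\le e\phi\le\eta_k+\vartheta_kH_{k+1}-d_k .
\end{align*}
The right side tends to $\theta_kH_k-d_k$. Also $d_{k+1}\le\max\{d_k,\theta_kH_k-d_k\}$, so every $d_k$ is at most the claimed bound.
\end{proof}

\subsection{Tolerance and Breakdown Point}
Lemmas~\ref{L:safe} and \ref{L:cascade} yield the two main results.

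\begin{theorem}[Tolerance of a Market]\label{T:tol}
For all gains and curvatures,
\begin{align}
\Delta/2<\lo\le\rho^\ast\le\Delta .
\end{align}
If $\Delta$ is attained at $k=1$, then $\rho^\ast=\Delta$. Moreover, $\rho^\ast\le\Lambda$, with equality if and only if $\eta_iF_i$ is the same for all buyers.
\end{theorem}
\begin{proof}
The first inequality follows from the definitions, and the others from Lemmas~\ref{L:safe} and \ref{L:cascade}(a). The second claim follows from $\lo\ge\theta_1H_1$. Finally, $\theta_kH_k=\sum_{i\ge k}\eta_i\theta_k/\theta_i\le\Lambda$, with equality exactly when merging leaves a single buyer.
\end{proof}

In the next theorem, $N$ counts the truthful buyers before merging.

\begin{theorem}[Breakdown Point]\label{T:break}
Let $\kappa\ge1$. Consider markets with $N$ truthful buyers, $m$ liars, a common gain $\eta$, and $\max_iF_i\le\kappa\min_iF_i$.

(a) If $m/(m+N)\le\alpha(\kappa)$, then $r$ and $|\dot p|$ never exceed $\eta\max_iF_i$, whatever the liars report.

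(b) For every $\alpha'>\alpha(\kappa)$, there are arbitrarily large such markets with $m/(m+N)<\alpha'$ and $m\eta>\rho^\ast$. In them, the liars can make the excess demand arbitrarily large.
\end{theorem}
\begin{proof}
Put $B=1+2\ln\frac{1+\kappa}2$, so that $\alpha(\kappa)=1/(1+B)$.

(a) By \eqref{E:tail} and $\theta_1H_1\le\lo$,
\begin{align*}
N\eta=\int_0^{\kappa\theta_1}\!\mathcal H(c)\,dc\le\lo+\int_{\theta_1}^{\kappa\theta_1}\!\frac{2\lo\,dc}{\theta_1+c}=B\lo .
\end{align*}
Thus $m\eta\le N\eta/B\le\lo$, and Lemma~\ref{L:safe} applies.

(b) For $\kappa=1$, take $m=N+1$ and use Theorem~\ref{T:tol}. Let $\kappa>1$. The bound \eqref{E:pool} is proportional to $\eta$, so we take $\eta=1$ and $\theta_i=F_i$. Define two measures on $[1,\kappa]$ by
\begin{align*}
\nu_1=\frac{2\,d\theta}{(1+\theta)^2},\qquad
\nu_2=\frac{2(\theta-1)\,d\theta}{(1+\theta)^2}+\frac{2\kappa}{1+\kappa}\delta_\kappa,
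\end{align*}
where $\delta_\kappa$ is the unit mass at $\kappa$. Their sum $\nu$ has mass $B$, and
\begin{align*}
\nu_1([1,\theta])=\frac{\theta-1}{\theta+1},\qquad
\int_{[\theta,\kappa]}\frac{d\nu(c)}{c}=\frac2{1+\theta}.
\end{align*}
Fix a large integer $n$. For each of $n\nu_1$ and $n\nu_2$, and each positive integer not exceeding its mass, place a buyer at the first point where its distribution function reaches that integer. Let $P$ consist of the buyers from $\nu_1$, and order ties arbitrarily. With constants depending only on $\kappa$, we have $N=nB+O(1)$ and
\begin{align*}
\ell_j=n\frac{\theta_j-1}{\theta_j+1}+O(1),\qquad H_{l+1}\le\frac{2n}{1+\theta_l}+O(1).
\end{align*}
Therefore, for $j\le l$,
\begin{align*}
&\ell_l-2\ell_j+\theta_jH_{l+1}\\
&\quad\le n+2n(\theta_j-1)\Big(\frac1{1+\theta_l}-\frac1{1+\theta_j}\Big)+O(1)\\
&\quad\le n+O(1).
\end{align*}
This bound survives a small order-preserving perturbation within $[1,\kappa]$ that makes the $\theta_i$ distinct. Lemma~\ref{L:cascade}(b) then gives $\rho^\ast\le n+O(1)$. Hence some $m=n+O(1)$ exceeds $\rho^\ast$, and $m/(m+N)\to1/(1+B)$.
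\end{proof}

\subsection{Divergence under a Bounded Disturbance}
The definition of $\rho^\ast$ allows a different attack for each level of excess demand. For the equality constraint, one bounded attack reaches all levels.

\begin{theorem}[Divergence]\label{T:div}
Let $v=r$ and $\rho>\rho^\ast$. There is a bounded $w$ with $|\dot w|\le\rho$ for which $\limsup r=+\infty$, $\liminf r=-\infty$, and $p$ is unbounded. It can be chosen with $\dot w\to0$, or as a sawtooth with slopes $\pm\rho$.
\end{theorem}
\begin{proof}
Let $D=\sum_i\eta_i\theta_i$, and let $\gamma$ be the least positive value of $\sum_i\pm\eta_i$. Let $M(s)=\min\{c:\sum_{s_i\le c}\eta_i\ge\Lambda/2\}$ be the lower weighted median. It is monotone in $s$ and commutes with common shifts, so $|\dot M-r|\le\theta_N$. Also, $\phi\ge\gamma$ when $M>0$, and $\phi\le0$ when $M<0$. We use the energy
\begin{align*}
W=\tfrac12r^2+\sum_i\eta_i|s_i|-\min_c\sum_i\eta_i|s_i-c|,
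\end{align*}
whose first two terms are a nonsmooth analogue of the Krasovskii function in \cite{Feijer}. The minimum is attained at $c=M$, and to the left of $M$ the minimized function has slope at most $-\gamma$. Thus $W=r^2/2$ when $M=0$, and $W\ge r^2/2+\gamma M$ when $M\ge0$. The first two terms have derivative $ru-\sum_i\eta_i\theta_i\sigma_i^2$. The last is invariant under common shifts and so changes at a rate of at most $D$. Hence
\begin{align}\label{E:energy}
\dot W\ge ru-2D .
\end{align}

Call $(s,r)$ \textit{$R$-primed} if $M(s)<0$ and $r>R$. This is an open condition. Put $g=3+16D/\gamma$ and $R_0=g+3\theta_N+2g\Lambda/\rho$. We describe one swing from an $R$-primed state with $R\ge R_0$.

First use $u=0$ until $M=0$. Meanwhile $r$ does not decrease, so this takes finite time and ends with $r=r_0>R$. Reset the clock. Use $u=2g\Lambda/r_0\le\rho$ for a time $r_0/(2\Lambda)$, and $u=0$ afterwards. During this ramp $r\ge r_0/2>\theta_N$, so $M$ increases and $\int ru\ge gr_0/2$. While $M>0$, we have $\dot M\le r_0+g+\theta_N-\gamma t$. Thus $M$ returns to $0$ by the time $4r_0/\gamma$. At its first return $r\le\theta_N$, and \eqref{E:energy} gives
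\begin{align*}
r^2\ge r_0^2+gr_0-16Dr_0/\gamma>(r_0+1)^2 .
\end{align*}
Shortly before, $M>0$ and $r<-R-1$. Since $M(-s)\le-M(s)$, the mirror image $(-s,-r)$ is then $(R+1)$-primed. The swing ends there, and it has raised $w$ by $g$.

To start, use $\Gamma(\rho)=\infty$ to reach a state with $r$ as large as needed. If $M<0$, it is $R_0$-primed. Otherwise let $W_0$ be its energy and use $u=0$. As above, $M$ returns to $0$ within a time $O(\sqrt{W_0})$, with $r<0$ and $r^2/2\ge W_0-O(\sqrt{W_0})$. Shortly before, the mirror image is $R_0$-primed.

Now alternate swings and mirrored swings. Their durations sum to infinity, $w$ stays in an interval of length $g$, $u\to0$, and $r$ is unbounded in both directions. Since $r=\dot p$ is Lipschitz, $p$ is unbounded too. For the sawtooth version, replace each piece in turn by an approximation from Remark~\ref{R:liars}, close enough to preserve the open condition at its end.
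\end{proof}

\begin{remark}
As in \cite{MUI}, the amounts $x_i$ are not restricted to an interval. The cascade uses nested time scales, so the attacks may be long and may move the amounts far from the optimum. We do not claim that they succeed under a prescribed bound on $|w|$ or $|x_i|$.
\end{remark}

\section{Examples}
In this section, we evaluate the bounds in closed form for a common gain $\eta$.

\subsection{The Four-Buyer Market}
The example in \cite{MUI} has $F=(0.5,0.6,1.0,1.5)$. The values of $\theta_kH_k/\eta$ are $\frac83,2,\frac53,1$, so Theorem~\ref{T:tol} gives $\rho^\ast=\frac83\eta$ exactly. Two added liars are tolerated. Three are not, although they are a minority.

\subsection{One Liar and Two Liars}
One liar is always tolerated, since $\lo\ge\theta_1H_1\ge\eta$. If $F_i=2^i$, then $\Delta<2\eta$ for every $N$. Two liars can thus destabilize a market with any number of truthful buyers.

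\subsection{More Truthful Buyers Can Hurt}
A market of $2n$ buyers with $F_i=\kappa>2$ has $\rho^\ast=2n\eta$. Add $n$ truthful buyers with $F_i=1$. Then Lemmas~\ref{L:safe} and \ref{L:cascade}(a) agree and give
\begin{align*}
\rho^\ast=n\eta(1+2/\kappa),\qquad \Delta=2n\eta .
\end{align*}
For large $\kappa$, the added buyers nearly halve the tolerance. This also shows that the constant $1/2$ in Theorem~\ref{T:tol} is optimal.

\subsection{Comparison with the Sliding Condition}
Table~\ref{Tab} compares Theorem~\ref{T:break} with Remark~\ref{R:sliding}. The first fraction decays like $1/(2\ln\kappa)$, and the second like $1/\kappa$.

\begin{table}[h]
\centering
\caption{Fraction of liars covered in the worst case (\%)}\label{Tab}
\begin{tabular}{c|ccccc}
\hline
$\kappa$ & $1$ & $3$ & $10$ & $100$ & $1000$\\
\hline
$\alpha(\kappa)$ & $50$ & $29.5$ & $18.5$ & $10.2$ & $6.9$\\
$1/(1+\kappa)$ & $50$ & $25.0$ & $9.1$ & $1.0$ & $0.1$\\
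\hline
\end{tabular}
\end{table}

\section{Conclusion}
In this paper, we determined the breakdown point of Sign PDGD for one resource and quadratic costs. It equals one half only when the truthful buyers have equal curvatures, and it decays logarithmically with their heterogeneity. For a fixed total gain, the tolerance is largest exactly when each gain is inversely proportional to the buyer's curvature.

Three questions remain open. First, the tolerance of a general individual market is known only within a factor of two. Second, bounds on the amounts or on the duration of an attack may raise the breakdown point. Third, coupled resources require a replacement for Lemma~\ref{L:memory}, which relies on a scalar price.

\begin{thebibliography}{99}
\bibitem{Feijer} D. Feijer and F. Paganini, ``Stability of primal-dual gradient dynamics and applications to network optimization,'' \textit{Automatica}, vol.~46, 2010.
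\bibitem{MUI} Y. Miyaoka, K. Urata, and M. Inoue, ``Sign primal-dual gradient dynamics for supply-demand coordination under binary human feedback,'' arXiv:2611.20798, 2026.
\bibitem{DP} M. Doostmohammadian and S. Pequito, ``Low-bit distributed constrained optimization with application to optimal scheduling and allocation,'' arXiv:2610.24431, 2026.
\bibitem{Bernstein} J. Bernstein, J. Zhao, K. Azizzadenesheli, and A. Anandkumar, ``signSGD with majority vote is communication efficient and fault tolerant,'' in \textit{Proc. ICLR}, 2019.
\bibitem{Paz} H. Paz, A. Danjou, and E. M. El Mhamdi, ``Robust binary-compressed communication in distributed learning and the optimality of SignSGD,'' arXiv:2612.02170, 2026.
\bibitem{Turan} B. Turan, C. A. Uribe, H.-T. Wai, and M. Alizadeh, ``Resilient primal-dual optimization algorithms for distributed resource allocation,'' arXiv:2001.00612, 2020.
\bibitem{Cherukuri} A. Cherukuri, E. Mallada, S. Low, and J. Cort\'es, ``The role of convexity on saddle-point dynamics: Lyapunov function and robustness,'' arXiv:1608.08586, 2016.
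\bibitem{Daniels} H. E. Daniels, ``The statistical theory of the strength of bundles of threads. I,'' \textit{Proc. Roy. Soc. London A}, vol.~183, 1945.
\bibitem{Loud} W. S. Loud, ``Boundedness and convergence of solutions of $x''+cx'+g(x)=e(t)$,'' \textit{Duke Math. J.}, vol.~24, 1957.
\bibitem{FH} C. Fitouri and A. Haraux, ``Boundedness and stability for the damped and forced single well Duffing equation,'' \textit{Discrete Contin. Dyn. Syst.}, vol.~33, 2013.
\bibitem{Wen} Z. Wen, S. Roy, and A. Saberi, ``On the disturbance response and external stability of a saturating static-feedback-controlled double integrator,'' in \textit{Proc. American Control Conference}, 2007.
\end{thebibliography}

\end{document}
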